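# ONE CYCLE PER ARC: A SHORT PROOF OF THE RESIDUAL-CYCLE REGRET BOUND

Claude

*Autonomous unpublished manuscript*

```
  w not on P:   o ---> o ---> v --r--> w

  w on P:       o ---> w ---> o ---> v
                       ^             |
                       +------r------+
```

Figure 1: The only combinatorial fact used. Appending an arc $r=(v,w)$ to a simple path $P$ ending at $v$ gives a simple path ending at $w$, followed by at most one cycle.

## ABSTRACT

The main theorem of the GapCycle paper bounds the decision regret of predicted arc costs by a hinge over the residual cycles of a reference flow. Its proof decomposes the difference of two flows into cycles, tracks their total length, and determines the sign of each cycle in a second residual graph. This note proves the same theorem without any of these steps. We label each node by the least weight of a path ending there, obtain one inequality per arc, and add. The proof invokes no auxiliary lemma or external theorem, and it preserves the hypotheses and constants. It also covers flows that are only approximately optimal for the predicted costs.

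# 1 INTRODUCTION

A flow chosen under predicted costs can be expensive under the true costs. GapCycle (Anonymous, 2027) trains a cost predictor with a hinge that records the worst mean margin violation on a residual cycle. Theorem 1 of that paper justifies the loss: up to an explicit scale factor, regret is at most the hinge times the $\ell_1$ distance between the chosen flow and the reference flow.

The original proof, the only one we know of, bounds the regret cycle by cycle. It must therefore construct the cycles, show that none has positive predicted cost, and show that their weighted lengths sum to the $\ell_1$ distance. All three tasks disappear when the estimate is made arc by arc. The $\ell_1$ distance is already a sum over arcs, and only the total change in predicted cost needs a sign.

This note provides: (i) a short, self-contained proof of the full theorem; (ii) an extension to arbitrary feasible flows, read off from the same calculation; and (iii) a comparison with the original proof and with proofs that can be assembled from classical results.

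# 2 RELATED WORK

**Regret bounds for surrogate losses.** The hinge and the theorem are due to Anonymous (2027). Our last step subtracts a multiple of the predicted objective and uses the fact that the chosen flow does at least as well on it as the reference. This device comes from the derivation of the SPO+ loss (Elmachtoub & Grigas, 2022). For nondegenerate linear programs, Sun et al. (2023) bound a related suboptimality loss by reduced-cost margin violations.

**Node potentials.** Our node labels are classical potentials. Their existence in a graph with no negative cycle goes back to Gallai (1958), and the construction with a free starting node follows Schrijver (2003, Section 8.2). Adding a constant to every residual weight before constructing potentials is the idea behind Goldberg and Tarjan's (1989) characterization of $\varepsilon$-optimality by minimum cycle means. Király and Kovács (2012, Section 2.2) give a summary. This is the closest earlier technique.

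**Arcwise cost estimates.** Bounding the cost gap of an $\varepsilon$-optimal flow one arc at a time is also standard; see, for example, Karczmarz (2023, Lemma 8.5). We claim none of these devices as new. Our contribution is to apply them to the loss-augmented costs, with the hinge itself as the added constant, so that one calculation replaces the original chain of lemmas.

# 3 THE RESIDUAL-CYCLE HINGE

## 3.1 Problem Setting: Flows and Normalized Costs

Let $G=(V,E)$ be a finite directed graph with $m$ arcs. In its incidence matrix $A$, the column of $e=(v,w)$ is $\mathbf 1_w-\mathbf 1_v$. The opposite convention only changes the sign of the balance vector $\beta$. Given $l,u\in\mathbb R^m$, the feasible flows form the set

$$\mathcal X=\{x\in\mathbb R^m: Ax=\beta,\ l\le x\le u\},$$

assumed nonempty. Write $c$ for the true costs and $\hat c$ for the predicted costs, and fix a minimizer $x^\star$ of $c^\top x$ over $\mathcal X$. For a fixed $\varepsilon_c>0$ and a margin parameter $\kappa$, set

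$$r_q=\sqrt{\|q\|_2^2+\varepsilon_c^2}\quad(q\in\mathbb R^m),\qquad h=\frac{\hat c}{r_{\hat c}}-\kappa\frac{c}{r_c},\qquad U=\|u-l\|_1. \tag{1}$$

## 3.2 Residual Cycles and the Loss

Each arc $e=(v,w)$ contributes to the residual graph of $x^\star$ a forward copy $e^+=(v,w)$ if $x^\star_e<u_e$, and a reverse copy $e^-=(w,v)$ if $x^\star_e>l_e$. For a directed residual cycle $C$ with $|C|$ arcs, let $(a_C)_e=\mathbf 1[e^+\in C]-\mathbf 1[e^-\in C]$. The full hinge is

$$H(\hat c)=\max_C\left[-\frac{a_C^\top h}{|C|}\right]_+, \tag{2}$$

where $[t]_+=\max\{t,0\}$, and $H(\hat c)=0$ if there is no residual cycle. Loops and two-arc cycles count as cycles. A path is *simple* if it repeats no node. In particular, a single node is a simple path.

# 4 THEORY

We state the theorem and its extension here. Appendix A contains the complete proofs.

## 4.1 THE REGRET BOUND

**Theorem 1** (Anonymous, 2027, Theorem 1)**.** *If $\kappa>0$, then every minimizer $\hat x$ of $\hat c^\top x$ over $\mathcal X$ obeys*

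$$c^\top\hat x-c^\top x^\star\le\frac{r_c}{\kappa}\|\hat x-x^\star\|_1H(\hat c)\le\frac{r_cU}{\kappa}H(\hat c).$$

**Proof sketch.** Put $H=H(\hat c)$ and $d=\hat x-x^\star$. Give $e^\pm$ the weight $H\pm h_e$, so that no cycle is negative, and let $\pi_v$ be the least weight of a simple path ending at $v$. Figure 1 gives

$$d_e(\pi_w-\pi_v)\le H|d_e|+h_ed_e\qquad\text{for every }e=(v,w).$$

The left sides sum to zero by flow conservation. The right sides sum to at most $H\|d\|_1-(\kappa/r_c)c^\top d$, because $\hat c^\top d\le0$. Appendix A.1 checks each step.

**Corollary 1** (Inexact optimization)**.** *For $\kappa>0$ and every $x\in\mathcal X$,*

$$c^\top(x-x^\star)\le\frac{r_c}{\kappa}\left(\|x-x^\star\|_1H(\hat c)+\frac{\hat c^\top(x-x^\star)}{r_{\hat c}}\right).$$

*In particular, if $x$ is within $\eta$ of the optimal predicted cost, the bounds of Theorem 1 hold for $x$ with the additional term $r_c\eta/(\kappa r_{\hat c})$.*

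The zero-hinge and cached-hinge corollaries of Anonymous (2027) use Theorem 1 only through its statement, so they carry over unchanged.

# 5 COMPARISON OF PROOFS

**The original proof.** Table 1 lists what each argument requires.

Table 1: Dependencies of the two proofs. Lemma and proposition numbers refer to Appendix A of Anonymous (2027).

| Ingredient | Original proof | This note |
|---|---|---|
| Feasible augmentation along a cycle | Lemma 1 | not used |
| Negative-cycle optimality condition | Proposition 1 | not used |
| Circulation decomposition theorem | imported | not used |
| Conformality and total-length identity | Lemma 2 | not used |
| Sign of each cycle, via the residual graph of $\hat x$ | Lemma 3 | only $\hat c^\top\hat x\le\hat c^\top x^\star$ |
| Extending a simple path by one arc | not used | checked in the proof |

**Proofs assembled from classical results.** The SPO+ device alone would remove the sign lemma from the original proof. The decomposition would remain, and proving it requires finding a cycle in the support of a circulation, subtracting a bottleneck amount, and inducting while preserving signs and total length. Alternatively, one could combine that device with the Goldberg–Tarjan min–max theorem and an $\varepsilon$-optimality estimate, leaving the combinatorial work inside a citation. Our proof reduces this second route to the one inequality it needs and derives that inequality directly. Since simple paths form a finite set, no induction, termination argument, limit, or duality theorem is required.

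# 6 LIMITATIONS

The bound is pointwise and requires $\kappa>0$, as in the original. Its constants are unchanged, and they cannot be improved in general. To see this, send one unit over two parallel arcs with bounds $[0,1]$, and take $c=(0,1)$, $\hat c=(1,1)$, $x^\star=(1,0)$ and $\hat x=(0,1)$. Then $H(\hat c)=\kappa/(2r_c)$ and $\|\hat x-x^\star\|_1=U=2$, so all three quantities in Theorem 1 equal $1$.

# 7 CONCLUSION

Although the GapCycle hinge is defined on cycles, its regret bound is a sum of inequalities on single arcs. Each inequality uses the hinge on at most one cycle, and optimality of the chosen flow is used once, after summation.

## AI Use Statement

This note, including its proofs, was written by an AI system.

## Reproducibility Statement

Appendix A can be checked from the definitions in Section 3 alone. No claim depends on a computer calculation.

# A PROOFS

Costs, bounds and flows may be real, optima may be tied, and the graph may be disconnected or have parallel arcs.

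## A.1 PROOF OF THEOREM 1

*Proof.* Put $H=H(\hat c)$ and $d=\hat x-x^\star$. Give each residual arc $e^\pm$ the weight $H\pm h_e$. By (2), every residual cycle $C$ has weight $|C|H+a_C^\top h\ge0$.

Let $\pi_v$ be the least weight of a simple residual path ending at $v$, with any starting node. This is a minimum over a finite nonempty set. Given a residual arc $r=(v,w)$, append it to a path $P$ attaining $\pi_v$. If $w$ is not on $P$, the result is a simple path ending at $w$. Otherwise it is the part of $P$ up to $w$, followed by one cycle. In both cases its weight is at least $\pi_w$, so

$$\pi_w-\pi_v\le\operatorname{weight}(r). \tag{3}$$

Now take $e=(v,w)\in E$. Since $l\le\hat x\le u$, the copy $e^+$ is residual when $d_e>0$, and $e^-$ is residual when $d_e<0$. Multiplying (3) for that copy by $|d_e|$ gives

$$d_e(\pi_w-\pi_v)\le H|d_e|+h_ed_e,$$

which also holds when $d_e=0$. Sum over $e$, and use $Ad=0$ and (1):

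$$0=\pi^\top Ad\le H\|d\|_1+\frac{\hat c^\top d}{r_{\hat c}}-\frac{\kappa}{r_c}\,c^\top d. \tag{4}$$

Optimality of $\hat x$ gives $\hat c^\top d\le0$, hence $c^\top d\le(r_c/\kappa)\|d\|_1H$. The second bound follows from $|d_e|\le u_e-l_e$. □

## A.2 PROOF OF COROLLARY 1

*Proof.* The derivation of (4) used only feasibility of $\hat x$, so (4) holds with $d=x-x^\star$. Rearranging gives the first claim. If $x$ is within $\eta$ of the optimal predicted cost, then $\hat c^\top(x-x^\star)\le\eta$ because $x^\star$ is feasible. Together with $\|x-x^\star\|_1\le U$, this gives the second claim. □
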